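\documentclass[12pt]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{prop}{Proposition}[chapter]
\newtheorem{lemma}{Lemma}[chapter]
\newtheorem{definition}{Definition}[chapter]
\newtheorem{example}{Example}[chapter]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\hf}{\mathfrak{h}}
\newcommand{\tf}{\mathfrak{t}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\vf}{\mathfrak{v}}

\begin{document}
\title{A Short Proof of Corrected Entropy Bounds for Switched Linear Systems
with Solvable Lie Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt's 2016 thesis bounds the topological entropy of a triangular switched
linear system by a weighted sum of the positive parts of its average diagonal
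exponents. As printed the bound is false, and we give a counterexample in the
plane. We then prove a corrected bound, valid for every switching signal, from
one scalar inequality and one determinant. It implies the bound of the thesis
for every system on which the estimates of the original proof hold, with no
restriction on the rate of switching. This includes all signals whose average
times of activation converge, and for these the same proof gives the entropy
exactly. The argument extends to real matrices generating any solvable Lie
algebra.
\end{abstract}

\tableofcontents

\chapter{Introduction}

Topological entropy goes back to Adler, Konheim and McAndrew \cite{adler}. In
Bowen's formulation \cite{bowen} it is the exponential growth rate of the
number of trajectories which can be told apart at a fixed resolution. For a
linear time-invariant system it equals the sum of the positive real parts of
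the eigenvalues. Related quantities appear in control theory as the data rates
needed for stabilization and invariance \cite{nair,colonius}.

For a switched linear system $\dot x=A_\sigma x$, the eigenvalues of the modes
$A_1,\ldots,A_k$ do not determine the growth of solutions. They become useful
again when the modes generate a solvable Lie algebra, since the modes are then
upper triangular in a common complex basis. This has long been used in
stability analysis \cite{lhm,history}, and Schmidt \cite{schmidt} applied it to
entropy.

We recall his main result. Let $A_1,\ldots,A_k\in M_n(\R)$ be upper triangular,
let $a_i^j$ be the $i$-th diagonal entry of $A_j$, and let $\tau_j(t)$ be the
time spent in mode $j$ during $[0,t]$. Write $c^+:=\max\{c,0\}$ and
\[
\tf_j:=\limsup_{t\to\infty}\frac{\tau_j(t)}{t},\qquad
\hf_i:=\sum_{j=1}^k a_i^j\tf_j .
\]
Proposition 5.3 of \cite{schmidt} asserts that, if the number of switches on
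$[0,T]$ is subexponential in $T$, then
\begin{equation}\label{eq:schmidt}
h(A_\sigma)\le n\hf_1^++(n-1)\hf_2^++\ldots+\hf_n^+ .
\end{equation}

\emph{In this generality the assertion is false}, so it cannot be proved
verbatim. The thesis identifies $\sum_j a^j\tf_j$ with
$\limsup_{t}\frac1t\sum_j a^j\tau_j(t)$ for arbitrary real coefficients $a^j$,
which amounts to assuming that each $\tau_j(t)/t$ converges. In Example
\ref{ex:counter} the entropy is $1/2$, while the right-hand side of
\eqref{eq:schmidt} is zero whichever of the two expressions defines $\hf_i$.

Two lines of later work are closest to ours. Yang, Schmidt and Liberzon
\cite{ysl}, and the same authors with Hespanha \cite{yslh}, computed the
entropy of diagonal systems. For triangular systems they gave a different upper
bound, involving differences of consecutive diagonal entries, by writing out
the solution and constructing a grid. Vicinansa and Liberzon \cite{vicinansa}
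expressed the estimation entropy of regular switched systems through Lyapunov
exponents. By Lyapunov's criterion, a triangular system with bounded
coefficients is regular exactly when the averages of its diagonal entries
converge (see \cite{barreira}). Entropy under worst-case switching is studied
in \cite{berger}, and nonlinear time-varying systems in \cite{yl}.

Our results are as follows. To the $i$-th diagonal entry of a triangular system
we attach two numbers: the height $M_i(T)$ of the highest peak of its integral
on $[0,T]$, and the depth $V_i(T)$ of the deepest valley of that integral. For
every switching signal, Theorem \ref{thm:main} places the entropy between the
upper linear growth rates of
\[
\sum_{i=1}^n M_i(T)\qquad\text{and}\qquad
\sum_{i=1}^n\bigl(V_1(T)+\ldots+V_{i-1}(T)+M_i(T)\bigr).
\]
This yields \eqref{eq:schmidt} for every system on which the estimates used in
\cite{schmidt} are true, and it does so without the hypothesis on the number of
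switches. It also shows that \eqref{eq:schmidt} holds for all signals once
$\hf_i^+$ is replaced by $\sum_j(a_i^j)^+\tf_j$. When the ratios $\tau_j(t)/t$
converge, the two sides agree and $h(A_\sigma)=\hf_1^++\ldots+\hf_n^+$. We do
not claim this last formula as new, since it is what the theory of regular
systems gives, but we obtain it without that theory.

The simplification comes from describing a solution by the value of each
coordinate \emph{at the time of its own peak}, rather than at time zero. The
passage to these $n$ numbers is a triangular map, whose determinant is read off
the diagonal, and one scalar inequality shows that they control the whole
trajectory. There is no counting of switches, no expansion of the solution in
the initial data, no grid, and no division into stable and unstable cases. The
same map gives both bounds, and the same estimate gives the bound by
differences of \cite{ysl,yslh} in a few lines.

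Two ingredients are classical. Computing entropy from the volume of a dynamical
ball is due to Bowen \cite{bowen}. Integrating some coordinates forward in time
and others backward is the idea of the Lyapunov--Perron method \cite{perron},
of which starting from the peak is a finite-horizon variant. Our counterexample
is also modeled on Perron's examples of irregular systems. Apart from Lie's
theorem, which is needed only in \S\ref{sec:solvable}, no cited result is used
in the proofs.

Chapter 2 reduces entropy to a volume. Chapter 3 defines peaks and valleys and
compares them with average exponents. Chapter 4 contains the main theorem, the
deduction of \eqref{eq:schmidt}, the counterexample, and two further
applications of the argument.

\chapter{Entropy Preliminaries}

Fix $A_1,\ldots,A_k\in M_n(\R)$ and a switching signal
$\sigma:[0,\infty)\to\{1,\ldots,k\}$, that is, a piecewise constant function
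with finitely many switches on each bounded interval. Let $\ph(t,x)$ be the
solution of
\begin{equation}\label{eq:system}
\dot x=A_{\sigma(t)}x
\end{equation}
with initial state $x$, and let $\ph_i(t,x)$ be its $i$-th coordinate. We use
the maximum norm $\|\cdot\|$ on vectors, put
$\|f\|_{[0,T]}:=\sup_{t\in[0,T]}\|f(t)\|$, and write $\mu$ for Lebesgue
measure.

Let $K\subset\R^n$ be a compact set of initial states with $\mu(K)>0$, such as
the cube used in \cite{schmidt}. A set $S\subset K$ is \emph{$(T,\e)$-spanning}
if every $x\in K$ has some $y\in S$ with
$\|\ph(\cdot,x)-\ph(\cdot,y)\|_{[0,T]}<\e$. It is \emph{$(T,\e)$-separated} if
this inequality holds for no two distinct points $x,y\in S$. With $s(T,\e)$ the
least size of a spanning set, the entropy is
\[
h(A_\sigma):=\lim_{\e\to0}\limsup_{T\to\infty}\frac1T\log s(T,\e).
\]

By linearity, $x\mapsto\|\ph(\cdot,x)\|_{[0,T]}$ is a norm on $\R^n$. Its unit
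ball
\[
B_T:=\{x\in\R^n:\ \|\ph(\cdot,x)\|_{[0,T]}\le1\}
\]
has positive volume and lies in $[-1,1]^n$. The next lemma is the standard
packing argument.

\begin{lemma}\label{lem:volume}
The entropy of \eqref{eq:system} is
\[
h(A_\sigma)=\limsup_{T\to\infty}\frac1T\log\frac1{\mu(B_T)} .
\]
\end{lemma}

\begin{proof}
Let $0<\e\le1$. If $S$ is spanning, the sets $x+\e B_T$ with $x\in S$ cover
$K$. If $S$ is separated, the sets $x+\frac\e3B_T$ with $x\in S$ are disjoint
and lie in $K':=K+[-1,1]^n$. A separated set of largest size is spanning.
Therefore
\[
\frac{\mu(K)}{\e^n\mu(B_T)}\le s(T,\e)\le\frac{\mu(K')}{(\e/3)^n\mu(B_T)} .
\]
Take logarithms, divide by $T$, and let $T\to\infty$.
\end{proof}

The upper estimate for $s(T,\e)$ does not use $\mu(K)>0$, so all our upper
bounds on entropy hold for any nonempty compact $K$.

\chapter{Scalar Switched Systems}

\section{Peaks and Valleys}

A scalar system with modes $a^1,\ldots,a^k\in\R$ has solutions $e^{\eta(t)}x$,
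where
\[
\eta(t):=\int_0^ta^{\sigma(s)}\,ds=\sum_{j=1}^ka^j\tau_j(t).
\]

\begin{definition}
For a continuous real function $\eta$ with $\eta(0)=0$, the \emph{peak height}
and the \emph{valley depth} on $[0,T]$ are
\[
M(T):=\max_{0\le t\le T}\eta(t),\qquad
V(T):=\max_{0\le r\le s\le t\le T}
\bigl(\min\{\eta(r),\eta(t)\}-\eta(s)\bigr).
\]
Their growth rates are $\mf:=\limsup_{T\to\infty}M(T)/T$ and
$\vf:=\limsup_{T\to\infty}V(T)/T$.
\end{definition}

Both $M$ and $V$ are nonnegative, and $V=0$ if $\eta$ is monotone. Suppose that
$t_*\in[0,T]$ is a \emph{peak time}, meaning $\eta(t_*)=M(T)$. Then
$\min\{\eta(t_*),\eta(t)\}=\eta(t)$ for all $t\in[0,T]$. Hence, on either side
of the peak,
\begin{equation}\label{eq:peak}
\eta(t)-\eta(s)\le V(T)\qquad
\text{whenever $t\in[0,T]$ and $s$ lies between $t_*$ and $t$.}
\end{equation}

\section{Average Exponents}

Put $\hf:=\sum_ja^j\tf_j$. If every $\tau_j(t)/t$ converges, then
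$\eta(t)/t\to\hf$. Conversely, suppose that the identity
$\hf=\limsup_t\eta(t)/t$ of \cite[\S3.1]{schmidt} holds for all coefficients.
Taking $a^j=-1$ and the other coefficients zero gives
$\tf_j=\liminf_t\tau_j(t)/t$, so every $\tau_j(t)/t$ converges.

\begin{prop}\label{prop:scalar}
For a scalar switched system the following hold.
\begin{enumerate}
\item[(i)] If $\eta(t)/t\to\lambda$, then $M(T)/T\to\lambda^+$ and
$V(T)/T\to0$.
\item[(ii)] For every switching signal, $\mf$ and $\vf$ are at most
$\sum_j(a^j)^+\tf_j$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For each $\delta>0$ there is a constant $c_\delta$ with
$|\eta(t)-\lambda t|\le\delta t+c_\delta$ for all $t\geq0$. So
$E(T):=\max_{t\le T}|\eta(t)-\lambda t|$ is $o(T)$. The function $\lambda t$
has peak height $\lambda^+T$ and valley depth zero. Hence
$|M(T)-\lambda^+T|\le E(T)$ and $V(T)\le2E(T)$.

(ii) Each of $M(T)$ and $V(T)$ is at most an increment $\eta(t)-\eta(s)$ with
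$0\le s\le t\le T$. Every such increment is at most $\sum_j(a^j)^+\tau_j(T)$.
\end{proof}

\chapter{Nonscalar Switched Linear Systems}

\section{Triangular Case}

Suppose that $A_1,\ldots,A_k$ are upper triangular. The $i$-th diagonal entries
$a_i^1,\ldots,a_i^k$ form a scalar switched system, and we denote the
quantities attached to it in Chapter 3 by $\eta_i$, $M_i$, $V_i$, $\mf_i$,
$\vf_i$ and $\hf_i$.

\begin{theorem}\label{thm:main}
Let $A_1,\ldots,A_k\in M_n(\R)$ be upper triangular. For every switching
signal,
\[
\limsup_{T\to\infty}\frac1T\sum_{i=1}^nM_i(T)\ \le\ h(A_\sigma)\ \le\
\limsup_{T\to\infty}\frac1T\sum_{i=1}^n
\bigl(V_1(T)+\ldots+V_{i-1}(T)+M_i(T)\bigr).
\]
\end{theorem}

All of the work is in the following estimate on a fixed horizon. It makes no
use of switching, so we state it for time-varying coefficients.

\begin{lemma}\label{lem:main}
Consider $\dot x=A(t)x$ on $[0,T]$, where $A(t)$ is real, upper triangular,
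bounded and piecewise continuous. Suppose that
$\sum_{\ell>i}|A_{i\ell}(t)|\le b$ for all $i$ and $t$. Let $M_i$ and $V_i$ be
the peak height and valley depth of $\eta_i(t)=\int_0^tA_{ii}(s)\,ds$ on
$[0,T]$. Then the ball $B_T$ of this system satisfies
\begin{equation}\label{eq:sandwich}
(1+2bT)^{-n(n-1)/2}\prod_{i=1}^ne^{-(V_1+\ldots+V_{i-1}+M_i)}
\ \le\ \mu(B_T)\ \le\ 2^n\prod_{i=1}^ne^{-M_i}.
\end{equation}
\end{lemma}

\begin{proof}
Choose a peak time $t_i\in[0,T]$ of each $\eta_i$, and define a linear map by
\[
Lx:=\bigl(\ph_1(t_1,x),\ldots,\ph_n(t_n,x)\bigr).
\]
As the system is triangular, $\ph_i(t,x)$ is $e^{\eta_i(t)}x_i$ plus a linear
function of $x_{i+1},\ldots,x_n$. So $L$ is upper triangular and
$\det L=\prod_ie^{M_i}$. Since $L(B_T)\subset[-1,1]^n$, the upper bound in
\eqref{eq:sandwich} follows.

For the lower bound, apply variation of constants to the $i$-th equation,
starting from $t_i$. For all $t\in[0,T]$,
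\[
\ph_i(t,x)=e^{\eta_i(t)-M_i}(Lx)_i+\int_{t_i}^te^{\eta_i(t)-\eta_i(s)}
\sum_{\ell>i}A_{i\ell}(s)\ph_\ell(s,x)\,ds .
\]
The first exponential is at most $1$, and by \eqref{eq:peak} the second is at
most $e^{V_i}$. Thus
\begin{equation}\label{eq:key}
\|\ph_i(\cdot,x)\|_{[0,T]}\le|(Lx)_i|
+bTe^{V_i}\max_{\ell>i}\|\ph_\ell(\cdot,x)\|_{[0,T]},
\end{equation}
where the last term is absent for $i=n$.

Set $\rho_1:=1$ and $\rho_{i+1}:=\rho_ie^{-V_i}/(1+2bT)$. These numbers are
nonincreasing, and $bTe^{V_i}\rho_{i+1}\le\rho_i/2$. Suppose that
$|(Lx)_i|\le\rho_i/2$ for all $i$. Then \eqref{eq:key} gives, for
$i=n,n-1,\ldots,1$ in turn,
\[
\|\ph_i(\cdot,x)\|_{[0,T]}\le\rho_i/2+\rho_i/2=\rho_i\le1 ,
\]
so $x\in B_T$. Hence $L(B_T)$ contains a box with sides
$\rho_1,\ldots,\rho_n$, and $\mu(B_T)\ge\rho_1\cdots\rho_n/\det L$. This is the
lower bound in \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem]
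There are finitely many modes, so one value of $b$ serves for all $T$. Insert
\eqref{eq:sandwich} into Lemma \ref{lem:volume}, and note that
$\frac1T\log(1+2bT)\to0$.
\end{proof}

\section{The Bound by Average Exponents}

We now deduce Schmidt's inequality. No part of the next statement restricts the
rate of switching.

\begin{prop}\label{prop:schmidt}
Let $A_1,\ldots,A_k\in M_n(\R)$ be upper triangular, and fix a switching
signal.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:schmidt} holds provided that
\begin{equation}\label{eq:condition}
\mf_i\le\hf_i^+\quad(1\le i\le n),\qquad \vf_i\le\hf_i^+\quad(1\le i<n).
\end{equation}
\item[(b)] If every $\tau_j(t)/t$ converges, then \eqref{eq:schmidt} holds,
and in fact $h(A_\sigma)=\hf_1^++\ldots+\hf_n^+$.
\item[(c)] With no further assumption,
\[
h(A_\sigma)\le\sum_{i=1}^n(n+1-i)\sum_{j=1}^k(a_i^j)^+\tf_j .
\]
This is exactly \eqref{eq:schmidt} if, for each $i$, the entries
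$a_i^1,\ldots,a_i^k$ are all nonnegative or all nonpositive.
\end{enumerate}
\end{prop}

\begin{proof}
Theorem \ref{thm:main} gives
$h(A_\sigma)\le\sum_i(\vf_1+\ldots+\vf_{i-1}+\mf_i)$. This implies (a), and
together with Proposition \ref{prop:scalar}(ii) it implies (c). In case (b) we
have $\eta_i(t)/t\to\hf_i$, so by Proposition \ref{prop:scalar}(i) both bounds
in the theorem equal $\sum_i\hf_i^+$.
\end{proof}

Condition \eqref{eq:condition} excludes no system on which the original proof
works. That proof rests on two estimates. Once its polynomial factors in the
number of switches are absorbed into the exponent, they say that for each
$\delta>0$, all large $T$, and all $t\le T$,
\begin{equation}\label{eq:original}
\eta_i(t)\le(\hf_i^++\delta)T\quad(i\le n),\qquad
\int_0^te^{\eta_i(t)-\eta_i(s)}\,ds\le e^{(\hf_i^++\delta)T}\quad(i<n).
\end{equation}
The first gives $\mf_i\le\hf_i^+$. For the second, let $a:=\max_{i,j}|a_i^j|$,
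which is a Lipschitz constant for $\eta_i$, and let $0\le s_0\le t\le T$. If
$t\ge1$, restrict the integral to a unit subinterval of $[0,t]$ containing
$s_0$. This gives
\[
\eta_i(t)-\eta_i(s_0)\le a+(\hf_i^++\delta)T ,
\]
which holds trivially if $t<1$. Hence $\vf_i\le\hf_i^+$, and
\eqref{eq:original} implies \eqref{eq:condition}. Both this observation and
part (a) remain valid if $\hf_i$ is defined instead as
$\limsup_t\eta_i(t)/t$.

Some such condition is necessary. The integral in \eqref{eq:original} depends
on how far $\eta_i$ falls, and an upper limit does not control this.

\begin{example}\label{ex:counter}
Let
\[
A_1=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}-2&1\\0&0\end{pmatrix}.
\]
Put $\sigma=1$ on the intervals $[4^m,2\cdot4^m)$ for $m=0,1,2,\ldots$, and
$\sigma=2$ elsewhere. There are $O(\log T)$ switches on $[0,T]$, so the
hypotheses of \cite[Proposition 5.3]{schmidt} are met.

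We have $\tau_1(4^m)=(4^m-1)/3$ and $\tau_1(2\cdot4^m)=(4^{m+1}-1)/3$, and
$\tau_1(t)/t$ is monotone between switches. Its lower and upper limits are
therefore $1/3$ and $2/3$. So $\tf_1=\tf_2=2/3$, which gives $\hf_1=-2/3$ and
$\hf_2=0$. Also $\eta_1(t)=3\tau_1(t)-2t$ and $\eta_2=0$, so
$\limsup_t\eta_i(t)/t=0$ for both $i$. Under either definition of $\hf_i$, the
right-hand side of \eqref{eq:schmidt} is zero.

Now $\eta_1(4^m)=-4^m-1$ and $\eta_1(2\cdot4^m)=-1$. For $T=2\cdot4^m$ we thus
have $\ph_1(T,x)=e^{-1}x_1+c_Tx_2$, where
\[
c_T=\int_0^Te^{\eta_1(T)-\eta_1(s)}\,ds\ge\int_{T/2}^Te^{T-s}\,ds=e^{T/2}-1 .
\]
The ball $B_T$ lies in the parallelogram $|x_1|\le1$,
$|e^{-1}x_1+c_Tx_2|\le1$, whose area is $4/c_T$. By Lemma \ref{lem:volume},
$h(A_\sigma)\ge1/2$, and \eqref{eq:schmidt} fails.

The upper bound of Theorem \ref{thm:main} is attained here. Indeed $M_1=M_2=0$.
The function $\eta_1$ decreases on $[0,1]$, and for $4^m\le t<4^{m+1}$ its
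minimum on $[0,t]$ occurs at $4^m$ or at $t$. For such $t$ and all $s\le t$,
\[
\eta_1(t)-\eta_1(s)\le\min\{t,2\cdot4^m\}-4^m\le t/2 .
\]
Hence $V_1(T)\le T/2$, and $h(A_\sigma)=1/2$.
\end{example}

\section{The Bound by Differences}

The bound for triangular systems due to \cite{ysl,yslh} also follows from Lemma
\ref{lem:main}, by a diagonal substitution. We give it in our notation, for
real matrices.

\begin{prop}\label{prop:differences}
Let $A_1,\ldots,A_k\in M_n(\R)$ be upper triangular. Put $\eta_0:=0$ and
$D_i(T):=\max_{t\in[0,T]}(\eta_i(t)-\eta_{i-1}(t))$. For every switching
signal,
\[
h(A_\sigma)\le\limsup_{T\to\infty}\frac1T\sum_{i=1}^n(n+1-i)D_i(T).
\]
\end{prop}

\begin{proof}
Fix $T$ and let $w_i(t):=e^{D_1(T)+\ldots+D_i(T)-\eta_i(t)}$, so that
$1\le w_1\le\ldots\le w_n$ on $[0,T]$. The functions
$y_i(t):=w_i(t)\ph_i(t,x)$ satisfy
\[
\dot y_i=\sum_{\ell>i}\frac{w_i}{w_\ell}(A_\sigma)_{i\ell}\,y_\ell .
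\]
This system has zero diagonal and admits the same constant $b$. By Lemma
\ref{lem:main}, its ball has volume at least $(1+2bT)^{-n(n-1)/2}$. If $y(0)$
lies in that ball, then $x\in B_T$, because $|\ph_i|\le|y_i|$. Therefore
\[
\mu(B_T)\ge(1+2bT)^{-n(n-1)/2}\prod_{i=1}^ne^{-(D_1(T)+\ldots+D_i(T))},
\]
and Lemma \ref{lem:volume} completes the proof.
\end{proof}

\section{Solvable Case}\label{sec:solvable}

We use Lie's theorem \cite{serre} in the following form: if
$A_1,\ldots,A_k\in M_n(\R)$ generate a solvable Lie algebra, then there is
$Q\in GL_n(\C)$ such that every $Q^{-1}A_jQ$ is upper triangular. In general
$Q$ cannot be chosen real, but the bounds are unaffected.

\begin{prop}
Suppose that $A_1,\ldots,A_k\in M_n(\R)$ generate a solvable Lie algebra.
Choose $Q$ as above, and let $a_i^j$ be the real part of the $i$-th diagonal
entry of $Q^{-1}A_jQ$. With these $a_i^j$, Theorem \ref{thm:main} and
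statements (a)--(c) of Proposition \ref{prop:schmidt} hold for the real system
\eqref{eq:system}.
\end{prop}

\begin{proof}
Let $B_T^\C\subset\C^n$ be the ball of the triangular system
$\dot z=Q^{-1}A_\sigma Qz$. The proof of Lemma \ref{lem:main} applies to this
system with three changes. The exponentials acquire factors of modulus one,
which leaves \eqref{eq:key} as it is. Each interval $[-r,r]$ becomes a disc of
radius $r$. The determinant of $L$ as a real map becomes
$|\det L|^2=\prod_ie^{2M_i}$. So the $2n$-dimensional volume of $B_T^\C$ lies
between $(\pi/4)^n$ times the squares of the two bounds in
\eqref{eq:sandwich}.

For $u,v\in\R^n$, the solution with $Qz(0)=u+\mathrm{i}v$ is
$Q^{-1}(\ph(t,u)+\mathrm{i}\ph(t,v))$. The norms $\|Q^{-1}(u+\mathrm{i}v)\|$
and $\max\{\|u\|,\|v\|\}$ on $\R^{2n}$ are equivalent. Hence there is $c\ge1$,
independent of $T$, with
\[
c^{-1}(B_T+\mathrm{i}B_T)\subset QB_T^\C\subset c\,(B_T+\mathrm{i}B_T).
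\]
The volume of $B_T^\C$ is thus within constant factors of $\mu(B_T)^2$. Taking
square roots, we obtain \eqref{eq:sandwich} for $B_T$ up to factors independent
of $T$. Lemma \ref{lem:volume} now gives the bounds of Theorem \ref{thm:main},
and (a)--(c) follow from them as before.
\end{proof}

\end{document}
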